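# Deterministic Black-box Integration at the Monte Carlo Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sampling integrates a bounded function of $d$ variables with error $N^{-1/2}$, whatever the value of $d$. We show that a deterministic rule, computable in polynomial time, attains essentially this rate in the worst case over products of $d$ bounded factors, with no decay in the importance of the coordinates. In particular, for every $\eta>0$ there is a constant $C$ such that star discrepancy $\varepsilon$ is reached with $(2d)^C\varepsilon^{-2-\eta}$ nodes. The weights are signed, with total absolute value $O((d/\varepsilon)^\eta)$. The exponent $2$ cannot be lowered by any rule, and no rank-1 lattice satisfies a polynomial bound with any exponent. The main tool is a sparse grid whose levels are the lengths of walks on an expander graph. It turns a rule of moderate accuracy into one that converges at the Monte Carlo rate. As consequences we obtain deterministic feature maps for the Gaussian, Laplace and softmax kernels, and weighted pseudorandom generators whose seed length depends on the error as $(2+\eta)\log_2(1/\varepsilon)$.

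## 1 Introduction

Kernel feature maps, linearized attention and multivariate distribution functions all require integrals of the form
$$\int_{[0,1)^d} f_1(x_1)\cdots f_d(x_d)\,dx,$$
evaluated on nodes that are fixed before the factors are known (Rahimi and Recht, 2007; Choromanski et al., 2021). A linear rule that is accurate on all such products is also accurate on their mixtures, even when a mixture is available only as a black box.

Lyu (2026a) proposed subgroup rank-1 lattices as a deterministic replacement for random sampling in these tasks, and reported good results in dimensions up to $2048$. The convergence theorem of that paper needs at least $(4d)^d$ points. The sharper bounds of Lyu (2026b) either contain a logarithm raised to a power proportional to $d$ or assume summable coordinate weights. A basic question therefore remains. When all coordinates matter equally, can an efficiently computable rule converge as fast as Monte Carlo, with a constant polynomial in $d$?

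For indicators of boxes, Heinrich, Novak, Wasilkowski and Woźniakowski (2001) proved that $O(d/\varepsilon^2)$ nodes suffice for error $\varepsilon$. Their proof is probabilistic. To our knowledge, every published deterministic construction needs superpolynomial time or superpolynomially many nodes.

This paper answers the question affirmatively for rules with signed weights, and determines the best possible exponent of $1/\varepsilon$. We write the error of a moderately accurate rule as a short signed sum of tensor products. We then replace the independence between the factors of each tensor product by walks on an expander, and combine walks of different lengths as Smolyak's method combines mesh widths. One extra step of a walk multiplies the cost by the degree $D$ and the error by about $D^{-1/2}$. This is the source of the exponent $2$.

### 1.1 Contributions

1. **Rate amplification (Sections 4 and 5).** A stable rule with $N_0$ nodes and inverse-polynomial error yields, for every $\varepsilon$, a rule with error $\varepsilon$ and $N_0\varepsilon^{-2-\eta}$ nodes (Theorem 3). This holds also for matrix-valued factors. It gives the Monte Carlo rate, with a quasi-polynomial constant, for bounded tensor trains of every rank at once (Theorem 5).

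2. **The Monte Carlo rate with a polynomial constant (Sections 6 and 7.1).** For scalar products, $(2d)^C\varepsilon^{-2-\eta}$ nodes suffice, and they can be computed in polynomial time (Theorem 9). Equivalently, the error is at most $N^{-1/2+\eta}$ once $N$ exceeds a fixed power of $2d$.

3. **An exact threshold (Section 7.2).** No exponent below $2$ is possible, even nonconstructively (Corollary 11). Rank-1 lattices admit no polynomial bound, whatever their weights (Proposition 12).

4. **Feature maps and generators (Section 8).** We derive uniform kernel approximations, and weighted pseudorandom generators with the optimal coefficient of $\log(1/\varepsilon)$ up to $\eta$.

**Scope.** The weights are signed, and the corresponding problem for equal weights remains open. The exponent $C$ is large and depends on $\eta$, so we do not recover the linear dependence on $d$ of the existence theorem. The results are asymptotic, and we report no experiments.

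**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 develop the amplification, and Section 6 builds the rule to which it is applied. Section 7 contains the main theorem and the lower bounds. Section 8 gives applications.

## 2 Related Work

**Star discrepancy in high dimension.** Dick (2026) proved that the exponent $2$ of Heinrich et al. (2001) is optimal for equal weights. The derandomization of Doerr, Gnewuch and Srivastav (2005) takes time exponential in $d$. The constructions of Du and Dick (2026) and Suzuki (2026) use less randomness than independent sampling, but remain random. Korobov's $p$-sets give an explicit quasi-polynomial bound (arXiv:2612.23944). The rectangle generator of Gopalan and Yehudayoff (2014), combined with a reduction of Lu (2002), gives $d^{O(1)}\varepsilon^{-O(\log\log(1/\varepsilon))}$ points.

**Sparse grids and deterministic features.** Our truncation of mixed differences is that of Smolyak (1963). Applied directly to the $d$ coordinates, it has a cost that is not polynomial in $d$ and $1/\varepsilon$; see Wasilkowski and Woźniakowski (1995) for cost bounds and Dao, De Sa and Ré (2017) for kernel features. Explicit rules with polynomial constants are known for subspaces of the Wiener algebra (Dick, 2014). A product of bounded factors can, however, have exponentially large Wiener norm.

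**Weighted pseudorandom generators.** Signed weights entered derandomization through Braverman, Cohen and Garg (2020), who already used differences of samplers of increasing accuracy. Identity (4) below is the Richardson iteration of Ahmadinejad et al. (2020), Cohen et al. (2021), Pyne and Vadhan (2021) and Hoza (2021). Hoza (2021) and Chen et al. (2026) obtain an additive term $O(\log(1/\varepsilon))$ in the seed length, which corresponds to $\varepsilon^{-O(1)}$ nodes. For parity functions, Ta-Shma (2017) reached the exponent $2+o(1)$ with equal weights by means of expander walks.

**Product tests.** Gopalan, Kane and Meka (2015) fool complex products on $[M]^d$ with seed length $O(\log(dM/\varepsilon)(\log\log(dM/\varepsilon))^2)$. Section 6 borrows their division into low and high variance, and their subsampling, which goes back to Naor and Naor (1993). Hashing with small bias follows Celis et al. (2013). Lemma 6 is a variant of inequalities of Gopalan and Yehudayoff (2014) and Gopalan, Kane and Meka (2015).

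## 3 Preliminaries

### 3.1 Rules and worst-case error

Let $\Omega$ be $[0,1)$ or a finite set $[M]=\{1,\dots,M\}$. We write $\lambda$ for the uniform probability measure on any power of $\Omega$.

A *rule* is a signed measure $Q=\sum_{i=1}^N a_i\delta_{x_i}$ with real weights. Its *size* is $\#Q=N$ and its *norm* is $\|Q\|=\sum_i|a_i|$. The marginal of $Q$ on a set $S$ of coordinates is $Q_S$. Taking marginals increases neither size nor norm. For a class $\mathcal F$ of integrands,
$$\operatorname{err}(Q,\mathcal F)=\sup_{f\in\mathcal F}\|Q(f)-\lambda(f)\|,$$
where matrices carry the operator norm. The *star discrepancy* $\operatorname{disc}(Q)$ is the error on the indicators of the anchored boxes $\prod_j[0,t_j)$.

To *construct* a rule means to compute its rational nodes and weights deterministically, in time polynomial in $d$, the input length and the stated size bound. The parameters $\eta,\tau,\theta$ are regarded as fixed. Every rule below is obtained by direct enumeration from the objects in Section 3.3, so we do not discuss running time again.

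### 3.2 Products and tensor trains

**Definition 1.** For $B\ge1$, the class $\mathcal T(B)$ of *tensor trains* consists of the functions $f(x)=f_1(x_1)\cdots f_d(x_d)$ with $f_j:\Omega\to\mathbb C^{r\times r}$ and $r$ arbitrary, such that every partial product $f_I=\prod_{j\in I}f_j$ over an interval $I$ has norm at most $B$ everywhere. The class $\mathcal P$ of *products* is the case $r=B=1$.

If $\Omega=[0,1)$, we also fix $V\ge1$ and require the factors to be measurable with
$$\|\mathrm{mid}_n(f_j)-\lambda(f_j)\|\le Vn^{-1/2}\qquad(n\ge1),\tag{1}$$
where $\mathrm{mid}_n$ is the $n$-point midpoint rule. If $\Omega$ is finite, there is no such condition and we put $V=1$.

Condition (1) holds for factors of total variation at most $V$. In particular, anchored boxes lie in $\mathcal P$ with $V=1$. Both classes are closed under replacing the factors outside an interval by the identity. Changing one coordinate at a time gives
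$$\|\mathrm{mid}_n^{\otimes d}(f)-\lambda(f)\|\le dB^2Vn^{-1/2}.\tag{2}$$

### 3.3 Three standard tools

**Expanders** (Alon, 2021). For every even $D\ge4$ there is an integer $u_0\ge2$ with the following property. On any set $U$ with $|U|\ge u_0$, one can compute in deterministic polynomial time a $D$-regular graph whose nontrivial eigenvalues have modulus at most $2\sqrt D$.

Give $U$ the uniform probability measure. Let $\iota:\mathbb C^r\to L^2(U;\mathbb C^r)$ be the isometry onto the constant functions, let $J=\iota\iota^*$, and let $G$ average over neighbours in the graph. Then
$$\|G^\ell-J\|\le\rho^\ell\quad(\ell\ge0),\qquad \rho=2/\sqrt D.\tag{3}$$
A matrix-valued function $F$ on $U$ acts by pointwise multiplication. This operator has norm $\max_u\|F(u)\|$, and $\iota^*F\iota$ is the mean of $F$.

**Bounded independence.** The values of a random polynomial of degree less than $k$ over a finite field are uniform and $k$-wise independent.

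**Small bias** (Naor and Naor, 1993; Alon et al., 1992). One can compute in polynomial time a list of $(\ell/\beta)^{O(1)}$ strings in $\mathbb F_2^\ell$ on which every nontrivial character has mean at most $\beta$ in modulus. By Fourier expansion, a random string from the list satisfies $R$ independent affine equations with probability at most $2^{-R}+\beta$.

## 4 Sparse grids of expander walks

### 4.1 Setting

Divide $[d]$ into consecutive intervals $I_1,\dots,I_k$, and let $\nu=\nu_1\otimes\cdots\otimes\nu_k$. Each $\nu_i$ is one of the following:

- a rule on $I_i$ of size at most $N_0$ and norm at most $W$, where $W\ge1$;
- Lebesgue measure on a single coordinate.

The full tensor product of $k$ such rules has $N_0^k$ nodes. The next result pays for $N_0$ only once.

### 4.2 Main result: compressing a tensor product

**Proposition 2 (Sparse walks).** *For every $\tau\in(0,1]$ there is $c=c(\tau)\ge2$ with the following property. Let $0<\delta<1$ and $\Lambda=(cWBV)^k/\delta$. One can construct a rule $R$ with*
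$$\#R\le N_0\Lambda^{2+\tau},\qquad \|R\|\le(cW)^k\Lambda^\tau,$$
*such that $\|R(f)-\nu(f)\|\le\delta$ for all $f\in\mathcal T(B)$.*

**Proof.** Choose an even $D$ such that $\sigma=\sqrt D/4=1/(2\rho)$ satisfies $\sigma^\tau\ge32$. Then $2D=32\sigma^2\le\sigma^{2+\tau}$. Take a $D$-regular expander on a set $U$ of size $u_0N_0$.

*Placing the factors on the graph.* Suppose that $\nu_i=\sum_ta_t\delta_{y_t}$ is a rule, with zero weights omitted. Assign $n_t=\lceil N_0|a_t|/\|\nu_i\|\rceil$ vertices to the node $y_t$. This uses at most $2N_0$ vertices in total. At these vertices put $x_i(u)=y_t$ and $\alpha_i(u)=a_t|U|/n_t$, and at unused vertices put $\alpha_i(u)=0$. Then $|\alpha_i|\le u_0W$.

For every $\ell\ge0$ let $A_i^{(\ell)}$ be multiplication by $\alpha_i(u)f_{I_i}(x_i(u))$, so that $\iota^*A_i^{(\ell)}\iota=\nu_i(f_{I_i})$. If instead $\nu_i$ is Lebesgue measure on coordinate $j$, let $A_i^{(\ell)}$ be multiplication by the constant matrix $\mathrm{mid}_{D^\ell}(f_j)$.

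*The walk rules.* For $\boldsymbol\ell\in\mathbb N_0^{2k-1}$, with coordinate sum $|\boldsymbol\ell|$, define
$$R_{\boldsymbol\ell}(f)=\iota^*A_1^{(\ell_1)}G^{\ell_2}A_2^{(\ell_3)}\cdots G^{\ell_{2k-2}}A_k^{(\ell_{2k-1})}\iota .$$
This is an average over a starting vertex, a walk, and one midpoint for each Lebesgue factor. Hence $R_{\boldsymbol\ell}$ is a rule that does not depend on $f$. Its size is at most $u_0N_0D^{|\boldsymbol\ell|}$ and its norm is at most $(u_0W)^k$. By (1) and (3), $R_{\boldsymbol\ell}(f)\to\nu(f)$ when all entries of $\boldsymbol\ell$ tend to infinity.

*Mixed differences.* Obtain $\Delta_{\boldsymbol\ell}$ from $R_{\boldsymbol\ell}$ by subtracting from each of the $2k-1$ operators its predecessor at the previous level. The operator at level $-1$ is taken to be zero. Thus $\Delta_{\boldsymbol\ell}$ is a signed sum of at most $4^k$ rules $R_{\boldsymbol\ell'}$ with $\boldsymbol\ell'\le\boldsymbol\ell$. With $c_0=2u_0/\rho$, we have for all $\ell\ge0$
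$$\|G^\ell-G^{\ell-1}\|\le c_0\rho^\ell,\qquad\|A_i^{(\ell)}-A_i^{(\ell-1)}\|\le c_0WBV\rho^\ell .$$
Consequently $\|\Delta_{\boldsymbol\ell}(f)\|\le(c_0^2WBV)^k\rho^{|\boldsymbol\ell|}$. The series $\sum_{\boldsymbol\ell}\Delta_{\boldsymbol\ell}(f)$ converges absolutely, and its sum is $\nu(f)$ by telescoping.

*Truncation.* Put
$$\Lambda_0=2(4c_0^2WBV)^k/\delta,\qquad q=\lfloor\log_\sigma\Lambda_0\rfloor,\qquad R=\sum_{|\boldsymbol\ell|\le q}\Delta_{\boldsymbol\ell}.$$
There are $\binom{i+2k-1}{i}\le4^k2^i$ indices with $|\boldsymbol\ell|\le i$. Therefore
$$\|R(f)-\nu(f)\|\le(4c_0^2WBV)^k\sum_{i>q}\sigma^{-i}\le\delta\Lambda_0\sigma^{-q-1}\le\delta .$$
Every node of $R$ is a node of some $R_{\boldsymbol\ell}$ with $|\boldsymbol\ell|\le q$, so
$$\#R\le4^ku_0N_0(2D)^q\le4^ku_0N_0\Lambda_0^{2+\tau}.$$
Likewise $\|R\|\le(16u_0W)^k2^q\le(16u_0W)^k\Lambda_0^\tau$. The claim follows for any $c\ge32u_0c_0^2$. ∎

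## 5 Amplification to the Monte Carlo rate

Proposition 2 loses a factor exponential in $k$, so it cannot be applied with one factor per coordinate. We now show that a moderately accurate rule reduces the number of factors to a small fraction of $\log(1/\varepsilon)$.

### 5.1 The amplification theorem

**Theorem 3 (Rate amplification).** *Let $\mathcal F$ be $\mathcal T(B)$, or $\mathcal P$ with $B=1$. Let $0<\tau\le1/10$ and $c=c(\tau)$. Suppose that a rule $P$ satisfies $\#P\le N_0$, $\|P\|\le W$ and $\operatorname{err}(P,\mathcal F)\le\gamma$, where $W\ge1$ and*
$$H:=2cdWBV\le\gamma^{-\tau}.$$
*If $\Omega=[M]$, assume also that $N_0\ge M$. Then for every $\varepsilon\in(0,1)$ one can construct from $P$ a rule $Q$ with*
$$\operatorname{err}(Q,\mathcal F)\le\varepsilon,\qquad\#Q\le N_0\,\varepsilon^{-2-23\tau},\qquad\|Q\|\le W\varepsilon^{-11\tau}.$$

**Proof.** If $\varepsilon>\gamma$, take $Q=P$. Assume from now on that $\varepsilon\le\gamma$.

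Interpret a measure on the empty interval as the scalar $1$. For $0\le i<j\le d$ put
$$\Xi_{i,j}=P_{(i,j-1]}\otimes\lambda_{\{j\}}-P_{(i,j]} .$$
Comparing both terms with $\lambda$ gives $\|\Xi_{i,j}(f_{(i,j]})\|\le2B\gamma$. Telescoping gives
$$\lambda_{(i,d]}=P_{(i,d]}+\sum_{j>i}\Xi_{i,j}\otimes\lambda_{(j,d]}.$$
Substitute this identity into itself repeatedly. For every $a\ge1$ we obtain
$$\begin{aligned}\lambda={}&\sum_{t=0}^{a-1}\ \sum_{0=j_0<\dots<j_t\le d}\Xi_{j_0,j_1}\otimes\cdots\otimes\Xi_{j_{t-1},j_t}\otimes P_{(j_t,d]}\\&+\sum_{0=j_0<\dots<j_a\le d}\Xi_{j_0,j_1}\otimes\cdots\otimes\Xi_{j_{a-1},j_a}\otimes\lambda_{(j_a,d]}.\end{aligned}\tag{4}$$

Take $a=\lceil2\log\varepsilon/\log\gamma\rceil$. Since $\varepsilon\le\gamma$, we have $a\le3\log\varepsilon/\log\gamma$, and hence $H^a\le\varepsilon^{-3\tau}$. On $f\in\mathcal F$, the second line of (4) has norm at most
$$B(2dB\gamma)^a\le\tfrac12(H^2\gamma)^a\le\tfrac12\gamma^{a/2}\le\varepsilon/2 .$$

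Expand each $\Xi$ in the first line. The result is a sum, with signs $\pm1$, of at most $(2d)^a\le H^a/2$ tensor products of the kind in Section 4.1. Each has at most $2a$ factors. Define $Q$ by replacing each of them with the rule of Proposition 2 for $\delta=\varepsilon H^{-a}$. This adds an error of at most $\varepsilon/2$.

In each application $\Lambda\le H^{3a}/\varepsilon\le\varepsilon^{-1-9\tau}$. Hence
$$\#Q\le H^aN_0\,\varepsilon^{-(1+9\tau)(2+\tau)}\le N_0\,\varepsilon^{-2-23\tau},\qquad\|Q\|\le H^{3a}\varepsilon^{-\tau(1+9\tau)}\le\varepsilon^{-11\tau}.\qquad∎$$

### 5.2 Tensor trains of arbitrary rank

A first starting rule is the generator of Impagliazzo, Nisan and Wigderson (1994). We include its short analysis.

**Lemma 4.** *Let $\Omega=[M]$ and $0<\gamma<1$. One can construct an equal-weight probability rule with error at most $\gamma$ on $\mathcal T(B)$ and size at most $M(2dB/\gamma)^{O(\log 2d)}$.*

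**Proof.** Pad with identity factors to dimension $2^t<2d$, and use expanders of degree $16$, so that $\rho=1/2$. Let $U_0$ consist of $u_0$ copies of $[M]$. Given a list $U_i$ of words of length $2^i$, put an expander on it. For each walk of length $\ell$, concatenate its first and last words, and let $U_{i+1}$ be the resulting list. Then $|U_t|=u_0M16^{\ell t}$.

Let $P^{(i)}$ be uniform on $U_i$. If $F$ and $F'$ are the partial products on the two halves of a block, then
$$\|P^{(i+1)}(FF')-P^{(i)}(F)P^{(i)}(F')\|=\|\iota^*F(G^\ell-J)F'\iota\|\le B^22^{-\ell}.$$
Fewer than $2d$ such splittings lead from $P^{(t)}$ to $\lambda$. In each, the matrices to the left and right of the block are averages of partial products, so they have norm at most $B$. The total error is at most $2dB^42^{-\ell}$. Take $\ell=\lceil\log_2(2dB^4/\gamma)\rceil$. ∎

**Theorem 5 (Tensor trains).** *For every $\eta\in(0,1]$ there is $C$ such that, for all $\varepsilon\in(0,1)$, one can construct a rule with error at most $\varepsilon$ on $\mathcal T(B)$ and norm at most $\varepsilon^{-\eta}$. Its size is at most*
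$$M(2dB)^{C\log2d}\,\varepsilon^{-2-\eta}\ \text{ if }\Omega=[M],\qquad(2dBV)^{C\log2d}\,\varepsilon^{-2-\eta}\ \text{ if }\Omega=[0,1).$$

**Proof.** Apply Theorem 3 with $\tau=\eta/23$, $W=1$ and $\gamma=(2cdBV)^{-1/\tau}$. In the finite case, Lemma 4 supplies $P$. In the continuous case, use Lemma 4 with error $\gamma/2$ on $\lceil(2dB^2V/\gamma)^2\rceil$ midpoints, together with (2). ∎

## 6 A starting rule of polynomial size

To remove the exponent $\log 2d$ for scalar products, we need a smaller starting rule. The hypothesis of Theorem 3 also requires its norm to be a small power of its inverse error.

### 6.1 Setting

In this section the dimension and the alphabet size both equal $n=2^L$. For $f\in\mathcal P$ and $S\subseteq[n]$, write $f_S=\prod_{j\in S}f_j$ and
$$\mu_j=\lambda(f_j),\qquad w_j=1-|\mu_j|^2,\qquad w(S)=\sum_{j\in S}w_j,\qquad e_a(S)=\sum_{A\subseteq S,\ |A|=a}w^A .$$
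Here and below, $w^A$ means $\prod_{j\in A}w_j$. Note that $e_a(S)\le w(S)^a/a!$.

### 6.2 Probabilistic tools

**Lemma 6 (Products under bounded independence).** *If $\pi$ is $2s$-wise independent with uniform marginals, then*
$$|\pi(f_S)-\lambda(f_S)|\le e_s(S)^{1/2}\sum_{a=0}^s2^a\binom sa e_a(S)^{1/2}\le e_s(S)^{1/2}\big(1+2\sqrt{w(S)}\big)^s .$$

**Proof.** Put $g_j=f_j-\mu_j$, so that $\mathbb E|g_j|^2\le w_j\le1$. For $t\in[0,1]$ put $z_j=\mu_j+tg_j$, which has modulus at most $1$, and let $\Phi(t)=z^S$. The Taylor coefficients of $\Phi$ at $0$ of orders $1,\dots,s-1$ have mean zero under $\pi$. By Taylor's formula with integral remainder, it suffices to bound $\mathbb E_\pi|\Phi^{(s)}(t)|/s!$ for each $t$.

Write $g_j=z_ju_j+\zeta_j$, where
$$u_j=\bar\mu_jg_j,\qquad\zeta_j=w_jg_j-t\bar\mu_jg_j^2 .$$
Then $\mathbb Eu_j=0$, $\mathbb E|u_j|^2\le w_j$ and $\mathbb E|\zeta_j|\le2w_j$. Expanding over subsets of $S$,
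$$\frac{\Phi^{(s)}(t)}{s!}=\sum_{|K|=s}g^Kz^{S\setminus K}=\sum_{|A|\le s}\zeta^Az^{S\setminus A}\sum_{\substack{K\subseteq S\setminus A\\|K|=s-|A|}}u^K .$$
Conditionally on the coordinates in $A$, the others are uniform and $(2s-|A|)$-wise independent. The monomials in the inner sum are therefore conditionally orthogonal. It follows that
$$\frac{\mathbb E_\pi|\Phi^{(s)}(t)|}{s!}\le\sum_{|A|\le s}2^{|A|}w^Ae_{s-|A|}(S\setminus A)^{1/2}.$$
Finally, apply Cauchy–Schwarz to the terms with $|A|=a$, using
$$\sum_{|A|=a}w^Ae_{s-a}(S\setminus A)=\binom sa e_s(S).\qquad∎$$

**Lemma 7 (A contracting distribution).** *For fixed $s\ge4$, one can construct a $2s$-wise independent equal-weight rule $P$ on $[n]^n$, with uniform marginals and size $n^{O(s)}$, such that for all $f\in\mathcal P$ and all $S$,*
$$|P(f_S)|\le\exp\Big(-\frac{\min(w(S),1)}{128L}\Big).$$

**Proof.** Draw two independent strings $x,y\in[n]^n$, each $2s$-wise independent. Draw $i$ uniformly from $\{3,\dots,L+3\}$. Using a cubic polynomial over $\mathbb F_{8n}$, draw a set $A\subseteq[n]$ whose membership events are $4$-wise independent with probability $2^{-i}$. Let $P$ be the law of the string equal to $y$ on $A$ and to $x$ elsewhere. This law is $2s$-wise independent, and
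$$|P(f_S)|\le\mathbb E_{i,A}|\mathbb E_yf_{S\cap A}(y)| .$$

Since $w(S)\le n$, there is a value of $i$ for which $\xi=2^{-i}w(S)$ lies between $\min(w(S),1)/16$ and $1/8$. Fix this value. Then $\mathbb E_Ae_a(S\cap A)\le\xi^a/a!$ for $a\le4$, with equality for $a=1$. Also, for any set $S'$,
$$|\lambda(f_{S'})|\le\prod_{j\in S'}(1-w_j/2)\le1-e_1(S')/2+e_2(S')/4 .$$
The first bound of Lemma 6 with $s=4$, followed by Cauchy–Schwarz in $A$, gives
$$\mathbb E_A|\mathbb E_yf_{S\cap A}|\le1-\frac\xi2+\frac{\xi^2}8+\frac{(1+2\sqrt\xi)^4}{\sqrt{24}}\,\xi^2\le1-\frac\xi2+2\xi^2\le1-\frac\xi4 .$$
This value of $i$ has probability at least $1/(2L)$. For the other values the corresponding expectation is at most $1$. ∎

### 6.3 An expansion over forests

**Proposition 8 (Starting rule).** *For every $\theta\in(0,1]$ there is $C$ such that, for all sufficiently large $n=2^L$, one can construct a rule on $[n]^n$ with size at most $n^C$, norm at most $n^\theta$, and error at most $1/n$ on $\mathcal P$.*

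**Proof.** Put $s=\lceil12+32/\theta\rceil$ and $k=L^3$. Let $b$ be the least power of two with $b\ge(6k)^4$, and let $m$ be the least integer with $b^m\ge n^{\theta/4}$. Then $m=o(L)$. For large $n$ we therefore have $sm\le k/2$ and $(8b)^m\le n^{\theta/2}$.

Let $P$ be the rule of Lemma 7. Draw a map $h:[n]\to[b]^m$ by reading its bits from a list with bias $b^{-sm}$. This list has size $n^{O(s)}$.

*Step 1: an exact expansion.* Fix $h$. For a word $v$ over $[b]$ with $1\le|v|\le m$, let $S_v$ be the set of $j$ for which $h(j)$ begins with $v$. Let $P_v$ and $\lambda_v$ be the marginals on $S_v$, and define
$$E_v=\lambda_v-P_v,\qquad\Gamma_v=\begin{cases}\bigotimes_{i\in[b]}P_{vi}-P_v,&|v|<m,\\E_v,&|v|=m.\end{cases}$$

A *forest* is a set $T$ of such words that is closed under taking nonempty prefixes. It may be empty. Its *leaves* are its words with no child in $T$. Its *side words* are the words outside $T$ whose parent is the empty word or a non-leaf of $T$. The sets $S_v$ of the leaves and side words partition $[n]$, so we may put
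$$\nu_T=\bigotimes_{v\text{ leaf}}\Gamma_v\ \otimes\bigotimes_{u\text{ side word}}P_u .$$
For $|v|<m$ we have
$$E_v=\Gamma_v+\Big(\bigotimes_i(P_{vi}+E_{vi})-\bigotimes_iP_{vi}\Big).$$
By downward induction on $|v|$, $E_v$ is the sum of the analogous products over all trees rooted at $v$. Hence $\lambda=\bigotimes_{i\in[b]}(P_i+E_i)=\sum_T\nu_T$.

*Step 2: truncation.* Let $\nu^h=\sum_{|T|<m}\nu_T$. There are at most $(4b)^t$ forests with $t$ words, since there are at most $4^t$ ordered shapes and $b^t$ labellings. Expanding the $\Gamma_v$ therefore writes $\nu^h$ as a sum, with signs $\pm1$, of at most $(8b)^m\le n^{\theta/2}$ *basic products*. A basic product is a tensor product of at most $mb$ marginals of $P$.

Group the remaining forests $T$ according to the set $T'$ of their first $m$ words in lexicographic order, with prefixes coming first. Then $T'$ is a forest, and its last word $v^*$ is a leaf. The members of its group arise by growing an arbitrary tree from $v^*$, and an arbitrary tree or none from each side word $u>v^*$.

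The sum over the group is thus a single tensor product $\tilde\nu_{T'}$. It is obtained from $\nu_{T'}$ by replacing $\Gamma_{v^*}$ with $E_{v^*}$, and $P_u$ with $\lambda_u$ for each side word $u>v^*$. We conclude that
$$\lambda-\nu^h=\sum_{|T'|=m}\tilde\nu_{T'}.\tag{5}$$

We claim that for every $f\in\mathcal P$,
$$|\lambda(f)-\mathbb E_h\nu^h(f)|\le2n^{-2}.\tag{6}$$

*Step 3: proof of (6) when $w([n])\le2k$.* Put $\kappa=(3\sqrt{2k})^s$. Lemma 6 gives $|E_v(f_{S_v})|\le\kappa\,e_s(S_v)^{1/2}$. Applying this to $v$ and its children gives $|\Gamma_v(f_{S_v})|\le2b\kappa\,e_s(S_v)^{1/2}$. If $T'$ has leaves $v_1,\dots,v_a$, then $a\le m$ and
$$|\tilde\nu_{T'}(f)|\le(2b\kappa)^m\prod_{i=1}^ae_s(S_{v_i})^{1/2}.$$

Every word of $T'$ is a prefix of a leaf, so $\sum_i|v_i|\ge m$. Let $A_1,\dots,A_a$ be disjoint sets of size $s$. The event that $A_i\subseteq S_{v_i}$ for all $i$ prescribes at least $sm$ letters of $h$, so it has probability at most $2b^{-sm}$. For sets that are not disjoint the event is impossible. Hence
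$$\mathbb E_h\prod_ie_s(S_{v_i})\le2(2k/b)^{sm}.$$
By (5), Cauchy–Schwarz and $6k\le b^{1/4}$,
$$\mathbb E_h|\lambda(f)-\nu^h(f)|\le\sqrt2\,\Big(8b^2\big(6k/\sqrt b\big)^s\Big)^m\le\sqrt2\,b^{(3-s/4)m}\le\sqrt2\,n^{-2}.$$

*Step 4: proof of (6) when $w([n])>2k$.* Here $|\lambda(f)|\le e^{-k}$, so we must show that $\mathbb E_h\nu^h(f)$ is small. Put
$$\Sigma(h)=\sum_{i\in[b]}\min(w(S_i),1).$$
Since every $w_j\le1$, we can greedily choose $k$ disjoint sets of coordinates, each of weight in $[1,2)$. Pick one coordinate from each set, with probability proportional to $w_j$. Coordinate $j$ is then picked with probability at most $w_j$. Let $X$ be the number of distinct first letters of $h$ on the picked coordinates. For fixed $h$, the mean of $X$ is at most $\Sigma(h)$.

Now fix the picked coordinates. If $X<k/2$, at least $sm$ of them repeat the first letter of an earlier one. There are at most $k^{2sm}$ ways to name $sm$ coordinates and an earlier partner for each. Every such choice imposes $sm\log_2b$ independent equations on $h$. Thus
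$$\Pr_h[X<k/2]\le2(k^2/b)^{sm}\le2b^{-sm/2}\le2n^{-4}.$$
If $\Sigma(h)<k/4$, Markov's inequality shows that $X<k/2$ with probability at least $1/2$ over the picks. Therefore $\Pr_h[\Sigma(h)<k/4]\le4n^{-4}$.

Every basic product contains the factor $P_i$ for all but at most $m$ of the letters $i$. When $\Sigma(h)\ge k/4$, Lemma 7 bounds the modulus of its value on $f$ by
$$\exp\Big(-\frac{k/4-m}{128L}\Big)\le n^{-4}$$
for large $n$. For the other maps $h$, the modulus is at most $1$. Hence $|\mathbb E_h\nu^h(f)|\le5n^{\theta/2-4}$, and (6) follows.

*Step 5: compressing the basic products.* Let $U$ be the node list of $P$. A basic product with $t\le mb$ factors is the image of the uniform measure on $U^t$, and $f$ pulls back to a product on $U^t$. Replace this uniform measure by the rule of Theorem 5 with $B=1$, $\eta=\theta/4$ and $\varepsilon=n^{-2}$. That rule has norm at most $n^{\theta/2}$. Its size is $n^{O(s)}$, because $t=L^{O(1)}$ implies $(2t)^{O(\log2t)}=n^{o(1)}$.

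Sum over the basic products and average over $h$. The resulting rule has size $n^{O(s)}$, norm at most $n^\theta$, and error at most $2n^{-2}+n^{\theta/2-2}\le1/n$. ∎

## 7 Convergence rate for product integrands

### 7.1 Main convergence theorem

**Theorem 9 (The Monte Carlo rate, deterministically).** *For every $\eta\in(0,1]$ there is $C$ with the following property. For all $d\ge1$ and $\varepsilon\in(0,1)$, one can construct a rule $Q$ with*
$$\operatorname{err}(Q,\mathcal P)\le\varepsilon,\qquad\|Q\|\le C(dV/\varepsilon)^\eta,$$
*whose size satisfies*

*(a) $\#Q\le(2dV)^C\,\varepsilon^{-2-\eta}$ if $\Omega=[0,1)$;*

*(b) $\#Q\le M\,(2d)^C\,\varepsilon^{-2-\eta}$ if $\Omega=[M]$.*

**Proof.** Put $\tau=\eta/23$, $\theta=\eta\tau/9$, $K=2cdV$ and $\gamma=K^{-2/\tau}$. Let $n=16^\ell$ be the least power of $16$ with $n\ge(2dV/\gamma)^4$. Then $K\le n\le K^{9/\tau}$. Since $c=c(\tau)$ may be enlarged, we can assume that $n$ is large enough for Proposition 8.

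Let $P'$ be the marginal on $d$ coordinates of the rule from that proposition. It has size $K^{O_\eta(1)}$, norm at most $W:=K^\eta$, and error at most $1/n$.

In case (a), obtain $P$ from $P'$ by identifying $[n]$ with the $n$ midpoints. By (2), its error is at most $1/n+dVn^{-1/2}\le\gamma$.

In case (b), put a $16$-regular expander on $u_0$ copies of $[M]$. For each vertex $u$, push $P'$ forward by mapping $[n]$ to the endpoints of the $n$ walks of length $\ell$ from $u$. Let $P$ be the average of these rules over $u$. Its size is at most $u_0M\cdot\#P'$ and its norm is at most $W$. By (3), its error is at most
$$\frac1n+\sum_{j=1}^d\mathbb E_u\big|G^\ell f_j(u)-\lambda(f_j)\big|\le\frac1n+dn^{-1/4}\le\gamma .$$

In both cases $2cdWV\le K^2=\gamma^{-\tau}$, so Theorem 3 applies to $P$ and gives the result. ∎

The theorem can be read as a rate with no dimension-dependent constant. Let $\eta<1/2$ and $N\ge(2dV)^{C/\eta}$. Then part (a) gives a rule with at most $N$ nodes and error at most $N^{-1/2+\eta}$.

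### 7.2 Sharpness of the exponent

The next bound is a standard rank argument (Alon, 2009), of the kind that Dick (2026) used for equal weights. We state it for arbitrary weights.

**Proposition 10.** *Let $Q$ be a rule of size $N$.*

*(i) If $\Omega=[2]$ and $2^d\ge2N$, then $\operatorname{err}(Q,\mathcal P)\ge1/(2\sqrt N)$.*

*(ii) If $\Omega=[0,1)$ and $\binom dk\ge2N$, then $\operatorname{disc}(Q)\ge9^{-k}/(2\sqrt N)$.*

**Proof.** Let $\chi_j$ equal $1$ when $x_j$ is in the first half of $\Omega$, and $-1$ otherwise. Choose $2N$ distinct sets $A\subseteq[d]$, all of size $k$ in case (ii). The functions $\chi^A$ are orthonormal under $\lambda$.

The matrix with entries $Q(\chi^A\chi^{A'})$ has rank at most $N$, so its squared Frobenius distance from the identity is at least $N$. One of its $4N^2$ entries is therefore in error by at least $1/(2\sqrt N)$. This proves (i).

In case (ii), $\chi_j=2\cdot\mathbf 1[x_j<1/2]-1$. Each $\chi^A\chi^{A'}$ is thus a combination of anchored boxes whose coefficients have absolute sum at most $3^{2k}$. ∎

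**Corollary 11 (Exact threshold).** *For every $p>2$ there is $C$ such that, for all $d$ and $\varepsilon$, a rule with star discrepancy at most $\varepsilon$ and at most $(2d)^C\varepsilon^{-p}$ nodes can be constructed in polynomial time. For $0<p<2$, no constant $C$ admits such a family of rules.*

**Proof.** The first claim is Theorem 9(a) with $V=1$.

For the second, suppose that such a family exists. Fix $k>3C/\min(1,2-p)$, put $\varepsilon=d^{-k/3}$, and let $d\to\infty$. The size is $N\le2^Cd^{C+pk/3}$, so eventually $2N\le\binom dk$. Proposition 10(ii) then gives $N\ge81^{-k}d^{2k/3}/4$. This is impossible for large $d$, because $2k/3>C+pk/3$. ∎

Lattice nodes cannot give a guarantee of this form.

**Proposition 12 (Obstruction for lattices).** *Suppose that the nodes of $Q$ lie in a rank-1 lattice $\{\{l\mathbf z/N\}:0\le l<N\}$ and that $\binom dk>N$. Then $\operatorname{disc}(Q)\ge55^{-k}$.*

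**Proof.** Two distinct $k$-subsets of the coordinates of $\mathbf z$ have the same sum modulo $N$. Their difference gives a nonzero $\mathbf h\in\{0,\pm1\}^d$ with at most $2k$ nonzero entries and $\mathbf h\cdot\mathbf z\equiv0\pmod N$. The function $e^{2\pi i\mathbf h\cdot x}$ equals $1$ at every node and has integral $0$.

For $h=\pm1$,
$$e^{2\pi ihx}=1-2\pi ih\int_0^1e^{2\pi iht}\,\mathbf 1[x<t]\,dt .$$
Hence $e^{2\pi i\mathbf h\cdot x}$ is a mixture of anchored boxes of total mass at most $(1+2\pi)^{2k}\le54^k$. It follows that $1-\operatorname{disc}(Q)\le Q(1)\le54^k\operatorname{disc}(Q)$. ∎

For every $k$, a lattice thus needs $\Omega_k(d^k)$ points to reach a certain fixed accuracy.

## 8 Applications

### 8.1 Kernel and softmax features

Let $\mathsf K(x,y)=\mathbb E\,e^{i\omega\cdot(x-y)}$, where the $\omega_j$ are independent copies of a symmetric variable with $\Pr[|\omega_j|>T]\le1/T$ for all $T>0$. This covers the Gaussian kernel $e^{-\|x-y\|_2^2/2}$ and the Laplace kernel $e^{-\|x-y\|_1}$. Let $\Psi$ be the quantile function of $\omega_j$, applied entrywise.

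**Corollary 13.** *For every $\eta>0$ there is $C$ such that, for all $d$, $R\ge1$ and $\varepsilon\in(0,1)$, one can construct $N\le(2dR)^C\varepsilon^{-2-\eta}$ nodes $u_i\in(0,1)^d$ and weights $a_i$ with*
$$\sup_{\|x-y\|_\infty\le R}\Big|\mathsf K(x,y)-\sum_{i=1}^Na_i\cos\big(\Psi(u_i)\cdot(x-y)\big)\Big|\le\varepsilon .$$
*The same nodes and weights serve all such kernels.*

**Proof.** All node coordinates in Theorem 9(a) are midpoints, so they lie in $(0,1)$. It remains to check (1) for $e^{it\Psi(u)}$ with $|t|\le R$.

Clip $\Psi$ at $\pm T$. This changes the function only on two end intervals of total length at most $1/T$, which contain at most $2n/T$ midpoints. The integral changes by at most $2/T$ and the midpoint sum by at most $4/T$. The clipped function has variation at most $2RT$, so its midpoint error is at most $RT/n$. Taking $T=\sqrt{n/R}$ gives (1) with $V=7\sqrt R$. ∎

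The cosine addition formula turns this sum into a signed inner product of $2N$ features. For the softmax kernel, use
$$e^{x\cdot y}=e^{(\|x\|_2^2+\|y\|_2^2)/2}\,e^{-\|x-y\|_2^2/2}.$$
The rescaled Gaussian features then approximate $e^{x\cdot y}$ with relative error at most $e^{2R^2}\varepsilon$, for all $\|x\|_2,\|y\|_2\le R$ simultaneously.

### 8.2 Weighted pseudorandom generators

A rule of size $N$ on $[M]^d$ defines a weighted generator with seed length $\lceil\log_2N\rceil$.

**Corollary 14.** *For every $\eta>0$ there are weighted generators with error $\varepsilon$, computable in time exponential in their seed length, whose seed length is*
$$\log_2M+(2+\eta)\log_2(1/\varepsilon)+O_\eta(Z).$$
*Here $Z=\log2d$ for product tests on $[M]^d$, including combinatorial rectangles. For ordered read-once branching programs of length $d$ and width $w$ over $[M]$, one has $Z=\log(2d)\log(2dw)$.*

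**Proof.** The first case is Theorem 9(b). In the second, every product of transition matrices is stochastic, so it has operator norm at most $\sqrt w$. The indicator vector of the accepting states has Euclidean norm at most $\sqrt w$. Apply Theorem 5 with $B=\sqrt w$ and error $\varepsilon/\sqrt w$. ∎

The coefficient $2$ cannot be lowered in either case. This follows from the proof of Proposition 10(i) with $d=\lceil3\log_2(1/\varepsilon)\rceil$, since parities are computed in width $2$.

## 9 Conclusion

For product integrands, deterministic polynomial-time rules can approach the Monte Carlo rate with a constant polynomial in the dimension, and no faster rate is compatible with such a constant. The rate comes from sparse grids of expander walks. The same method applies to tensor trains, where a polynomial-size starting rule satisfying Theorem 3 would make the constant polynomial as well.

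Two questions remain open. The first is whether the weights can be made equal. The second is whether both optimal exponents can be approached together, with $(d/\varepsilon^2)^{1+\eta}$ nodes.
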